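# Scenario Design of Unparameterized Decentralized Policies: Convexity and Independence Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario approach of Calafiore and Campi gives distribution-free guarantees for a finite-dimensional design vector under uncertain convex constraints. We obtain guarantees of this kind when the design variables are arbitrary functions. The uncertainty has $T$ independent components, and each of $n$ bounded real decisions may depend in any way on a prescribed set of at most $r$ components. The constraints are closed and convex in the decisions. No margin, Lipschitz constant or VC-dimension bound is assumed.

We show that $(2n/\epsilon)^{O(r^32^r)}\ln(3/\beta)$ scenarios suffice, with confidence $1-\beta$, either to detect infeasibility or to construct a policy with violation probability at most $\epsilon$ and cost at most the worst-case optimum. The exponent cannot be smaller than $2^r$. For fixed $T$, polynomially many scenarios also attain the optimal chance-constrained cost, with a prescribed small excess of risk. The ordinary scenario solution has no such guarantee, already for $n=4$ and $r=1$. These results concern sample complexity; the procedures are not computationally efficient.

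**Keywords and phrases:** Scenario approach, Probabilistic robustness, Decentralized control, Information patterns, Chance constraints.

## 1 Introduction

Calafiore and Campi [1, 2] proved that the solution of a convex program with enough sampled constraints satisfies most of the constraints that were not sampled. The sample size depends only on the number of design variables and on the probability levels. In particular, the result covers constraint families of infinite VC-dimension [2, Remarks 5 and 7].

In control, however, the object to be designed is often a function. A Lyapunov matrix depends on the plant parameters, a scheduled gain on a measurement, and the input of a subsystem on the disturbances it can see. In [2, Section 4] such functions are restricted to finite-dimensional families before sampling. The restriction may cause an unknown loss of performance, and enlarging the family increases the sample size.

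This paper asks whether the restriction is needed. Without it, each new scenario brings new design variables, so the number of support constraints can grow with the sample. Section 5 shows that the ordinary scenario solution can then fail at any given sample size.

We prove that a different use of the scenarios succeeds, provided each decision observes a fixed subset of independent uncertainty components. The subsets need not be nested.

Section 2 sets up the problem. Section 3 states the main result (Theorem 1), its chance-constrained version (Theorem 2) and the lower bounds (Theorem 3). Section 4 describes two control problems, Section 5 gives the counterexample, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Design under Information Constraints

Three situations can be distinguished. In *static design* the decisions observe nothing. In *multistage design* they observe an increasing sequence of information sets. In *decentralized design* the information sets are incomparable, as in team theory [3]. The last case has a particular difficulty: two agents, each facing an observation absent from the data, must choose compatible actions without seeing each other's observation.

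### 2.1 Earlier work and contribution of this paper

For static design, the sharp form of the bound in [2] is due to Campi and Garatti [4], who also approach the chance-constrained optimum by discarding constraints [5]. Nonconvex constraints of bounded algebraic complexity are treated in [6].

Scenario design with certificates [7] admits unparameterized variables that observe the whole uncertainty. For multistage problems, [8] samples constraints after fixing a decision rule, [9] treats the later decisions as certificates, and [10] studies sampled product trees. These results do not cover incomparable information sets.

With finitely many actions, our problem is related to dense constraint satisfaction and free games. There one guesses the actions on a small sample and extends them by best response [11, 12, 13]. Lemma 3 is a recursive version of this known method. It does not apply to real decisions under exact constraints, which cannot be discretized without a margin.

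The main new step is a reduction from arbitrary convex constraints to polytopes with few facets (Appendix A.3). Approximating a convex set by the hull of sample points, using centerpoints and halfspace nets, is a known idea [14]. Here the polytopes of different scenarios must also remain compatible with a single decentralized policy. To our knowledge, Theorems 1 and 2 are the first sample bounds for general information patterns that require only convexity of the constraints.

### 2.2 The prototype problem

Let $\delta=(\delta_1,\dots,\delta_T)\in\Delta=\Delta_1\times\dots\times\Delta_T$. The components, called *sources*, may have any dimension. There are $n$ scalar decisions $u=(u_1,\dots,u_n)$ in a compact box $U$. Decision $j$ has an *information set* $I_j\subseteq\{1,\dots,T\}$. A *policy* is a map

$$\pi(\delta)=\big(\pi_1(\delta_{I_1}),\dots,\pi_n(\delta_{I_n})\big)\in U .$$

We take $I_1=\emptyset$ and call the constant $\pi_1$ the *cost*. The problem has *order* $r$, where $1\le r\le T$, if $|I_j|\le r$ for all $j$. Sources that no decision observes are merged into one, so $T\le nr+1$.

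**Assumption 1 (convexity)** *For each $\delta\in\Delta$ a closed convex set $\mathcal X(\delta)\subseteq U$ is given. It may be empty.* ⋆

**Assumption 2 (independence)** *Under the unknown probability $\mathrm{Prob}$ on $\Delta$, the sources are independent.* ⋆

The robust convex problem is

$$\mathrm{RCP}:\quad \inf_\pi\ \pi_1\quad\text{subject to}\quad \pi(\delta)\in\mathcal X(\delta),\ \ \forall\delta\in\Delta. \tag{1}$$

Its value is $J_{\mathrm{RCP}}$. Infeasible problems have value $+\infty$. If every $I_j$ is empty, (1) is a problem of the kind studied in [2].

## 3 Scenario Optimization over Policies

**Definition 1 (violation probability)** *The violation probability of $\pi$ is $V(\pi)=\mathrm{Prob}\{\pi(\delta)\notin\mathcal X(\delta)\}$. The policy is $\epsilon$-level if $V(\pi)\le\epsilon$.* ⋆

**Definition 2 (scenario problem)** *The grid of a finite list of points of $\Delta$ is $G_1\times\dots\times G_T$, where $G_t$ is the set of their $t$-th components. Problem $\mathrm{RCP}_N$ is (1) with $\Delta$ replaced by the grid of $N$ independent scenarios drawn from $\mathrm{Prob}$. Its value is $J_N$.* ⋆

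A policy on this grid is a table of at most $nN^r$ numbers. Thus $\mathrm{RCP}_N$ is a finite convex program, and $J_N\le J_{\mathrm{RCP}}$.

A *design procedure* is a possibly randomized rule that maps scenarios to a policy on all of $\Delta$. It knows $\mathcal X(\cdot)$ and the information sets, but not $\mathrm{Prob}$.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold for a problem of order $r$, let $\epsilon,\beta\in(0,1)$, and let*

$$N\ \ge\ \Big(\frac{2n}{\epsilon}\Big)^{Cr^32^r}\ln\frac3\beta . \tag{2}$$

*Then there is a design procedure using $N$ scenarios such that, with probability at least $1-\beta$, either*

1. *$\mathrm{RCP}_N$ is infeasible, and hence so is $\mathrm{RCP}$; or*
2. *the procedure returns an $\epsilon$-level policy of cost at most $J_N\le J_{\mathrm{RCP}}$.* ⋆

The procedure and the proof are in Appendix A.

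**Remark 1 (a Helly-type statement)** Suppose the constraints can be met on every grid of side at most $N$. Then, for each product probability, a single policy meets all but a fraction $\epsilon$ of them. Here $N$ is independent of the sets $\Delta_t$, although a policy may have infinitely many degrees of freedom. ⋆

**Remark 2 (the assumptions)** Neither assumption can simply be dropped. Without independence, $\delta_2$ can be an arbitrary unknown function of $\delta_1$, and the constraint $u_2(\delta_1)=\delta_2$ requires learning that function. Without convexity, each scenario can prescribe one of arbitrarily many binary digits of a single static decision. Neither problem has a distribution-free sample bound. ⋆

**Remark 3 (computation)** The value $J_N$ comes from a convex program with at most $N^T$ constraints. Constructing the policy also involves exhaustive searches. The constant $C$ given by our proof is large. ⋆

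**Remark 4 (measurability)** Following [2, Remark 10], we assume that the optimal values and the feasibility and violation events defined by the procedures are measurable. This is automatic for countable $\Delta$. The auxiliary selections made in Appendix A concern only finitely supported probabilities. ⋆

### 3.1 The chance-constrained problem

Let $J_{\mathrm{CCP}(\epsilon)}$ be the infimum of the cost over $\epsilon$-level policies. Theorem 1 gives $J_{\mathrm{CCP}(\epsilon)}\le J_N\le J_{\mathrm{RCP}}$ with probability at least $1-\beta$. The lower end can also be reached, even when RCP is infeasible.

**Theorem 2** *There is an absolute constant $C'$ with the following property. Let Assumptions 1 and 2 hold. Let $\epsilon\ge0$, $\tau>0$, $\epsilon+\tau<1$ and $\beta\in(0,1)$, and suppose that an $\epsilon$-level policy exists. If*

$$N\ \ge\ \Big(\frac{2n}{\tau}\Big)^{C'5^T}\ln\frac3\beta , \tag{3}$$

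*then there is a design procedure using $N$ scenarios that, with probability at least $1-\beta$, returns an $(\epsilon+\tau)$-level policy of cost at most $J_{\mathrm{CCP}(\epsilon)}$.* ⋆

The proof is in Appendix B. The exponent in (3) depends on $T$, whereas the one in (2) depends only on $r$.

### 3.2 Lower bounds

**Theorem 3** *For all integers $r\ge1$ and $k\ge2$ there are two problems, each with linear equality constraints in a box, with the following properties. For either problem and any design procedure using fewer than $2k^{2^r}$ scenarios, there is a product probability under which some policy has zero violation probability, while the returned policy $\hat\pi$ almost surely satisfies:*

1. *$V(\hat\pi)=1$ in the first problem, which has order $r$ and $n=2k(r+1)+1$;*
2. *$V(\hat\pi)\ge(2k(r+1))^{-2}$ in the second problem, which has order $r+2$ and $n=r+4$.* ⋆

The proof is in Appendix C. Letting $k\to\infty$ in part 1 shows that the exponent in (2) must be at least $2^r$. It is therefore optimal up to a factor $O(r^3)$. Part 2 shows that the nearly linear dependence on $1/\epsilon$ of static design is lost. For order $r\ge3$, the exponent of $1/\epsilon$ must be at least $2^{r-3}$, even with $n=r+2$.

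## 4 Policy Design Problems in Control

### 4.1 LPV synthesis without a parameterization

Consider $x_{k+1}=A(p_k)x_k+B(p_k)v_k$. The scheduling parameters $p_k$ are independent, identically distributed and measured on line, and $\|A\|,\|B\|\le a$. Fix $\rho\in(0,1)$ and $L\ge1$.

We use a two-periodic form of the parameter-dependent Lyapunov condition of [15]. The unknowns are matrix functions $X_0,Y_0,X_1,Y_1$ with $I\preceq X_i\preceq LI$ and $\|Y_i\|\le L$. For a pair $(p^0,p^1)$ we require

$$\begin{bmatrix}\rho^2X_i(p^i)&*\\ A(p^i)X_i(p^i)+B(p^i)Y_i(p^i)&X_{1-i}(p^{1-i})\end{bmatrix}\succeq0,\qquad i=0,1. \tag{4}$$

With a dummy cost, this is problem (1) with $T=2$ and $r=1$. If it is feasible, Theorem 1 gives an $\epsilon$-level solution with confidence $1-\beta$. The sample size is polynomial in the plant dimensions and in $1/\epsilon$. It does not depend on the dimension of $p$, on $L$, or on the regularity of the functions involved.

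Wherever the bounds on $(X_i,Y_i)$ fail, reset the pair to $(I,0)$. This does not increase the violation probability. Apply $v_k=Y_i(p_k)X_i(p_k)^{-1}x_k$ with $i=k\bmod 2$.

By a Schur complement, $x_k^\top X_i(p_k)^{-1}x_k$ is multiplied by at most $\rho^2$ at each step where (4) holds. At any other step it is multiplied by at most $\Gamma^2$, where $\Gamma=\max\{1,a(1+L)\sqrt L\}$. The strong law of large numbers, applied separately to even and odd steps, gives

$$\limsup_{k\to\infty}\|x_k\|^{1/k}\le\rho^{1-\epsilon}\Gamma^{\epsilon}\quad\text{almost surely.}$$

### 4.2 Constrained control of networks

Consider a finite-horizon linear network with bounded inputs, whose matrices and disturbances depend arbitrarily on independent local sources. For fixed $\delta$ the trajectory is affine in the inputs. Closed convex state, input and performance constraints therefore satisfy Assumption 1. Local sensing, communication delays and limited memory determine the sets $I_j$.

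Theorems 1 and 2 compare the design with the best nonlinear policy having that information. The observations must be the sources themselves. Signalling through the plant state is outside the model.

## 5 An Example: The Ordinary Scenario Solution Fails

Fix any $N$. Let $\delta_1=a$ and $\delta_2=b$ be uniform on the odd and the even elements of $\{1,\dots,6N\}$, respectively.

For a nonempty $S\subseteq\{1,\dots,6N\}$, list $S$ in increasing order and split it into maximal runs of equal parity. Let $G(S)$ consist of the first element of each run, and put

$$\chi(S)=\sum_{c\in G(S)}2^{-c},\qquad C_c=\mathrm{conv}\{(\chi(S),\chi(S)^2):S\ni c\}.$$

There are four decisions in $[0,1]$: a cost $y$, a static variable $\gamma$, and functions $u(a)$ and $v(b)$. The constraints at $(a,b)$ are

$$2^{-a}\le u\le\gamma,\qquad 2^{-b}\le v\le\gamma,\qquad(\gamma,y)\in C_a\cap C_b,$$

$$u\ge v+2^{-a}\ \text{ if }a>b,\qquad v\ge u+2^{-b}\ \text{ if }b>a.$$

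Let $S$ be the set of all sampled values of $a$ and $b$. Chaining the inequalities along $G(S)$ gives $\gamma\ge\chi(S)$. Also $y\ge\gamma^2$ on every $C_c$. Both bounds are attained by giving the decision at $c\in S$ the value $\chi(S\cap[1,c])$. Hence every optimal solution of $\mathrm{RCP}_N$ has $(\gamma,y)=(\chi(S),\chi(S)^2)$. The same construction with $S=\{1,\dots,6N\}$ shows that RCP is feasible.

By strict convexity of the parabola, the optimal pair lies in $C_c$ only if $G(S')=G(S)$ for some $S'\ni c$. This requires that $c\ge\min S$ and that $c$ have the parity of the largest element of $G(S)$ not exceeding $c$. Since $|G(S)|\le2N$, at most $3N+N$ values of $c$ qualify. One of the two parity classes therefore contains at least $N$ values that do not.

Thus, for every sample, every policy that keeps the optimal $(\gamma,y)$ has violation probability at least $1/3$.

## 6 Conclusions

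For independent sources, convexity gives distribution-free generalization without any parameterization of the policy, whichever subsets of the sources the decisions observe. The sample size is polynomial for fixed order, and its exponent must grow exponentially with the order.

We have not determined the sharp exponent for $r=1$, or whether the exponent in Theorem 2 can depend on $r$ alone. Efficient construction of the policies also remains open.

## A Preliminaries and Proof of Theorem 1

Intermediate policies may leave $U$. At the end we clip each coordinate to $U$. This respects the information sets and changes nothing at points where the constraint holds.

### A.1 Preliminaries

We use the following standard facts. Part (a) is Rado's centerpoint theorem [16]. Parts (b) and (c) follow from symmetrization, the maximal form of Hoeffding's inequality and Sauer's lemma [17].

**Lemma 1**

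*(a) Every probability on $\mathbb R^D$ has a centerpoint, that is, a point such that each closed halfspace containing it has probability at least $1/(D+1)$.*

*(b) Suppose a class of events cuts at most $\Pi$ subsets from any $m$ points. For $m$ independent draws, the expected maximum deviation of frequencies from probabilities is at most $\sqrt{8\ln(2\Pi)/m}$. For at most $2^e$ losses with values in $[0,1]$, an empirical minimizer has expected excess loss at most $\sqrt{e/m}$.*

*(c) A list of $m$ linear inequalities in $d$ unknowns has at most $(m+1)^d$ truth patterns. Closed halfspaces of $\mathbb R^d$ cut at most $(m+1)^{d+1}$ subsets from $m$ points.* ⋆

For a list $A$ of scenarios, let $Q_A$ be the product of its $T$ empirical marginals.

**Lemma 2 (resampling)** *Let $A$ consist of $s$ independent scenarios, and draw $m$ points independently from $Q_A$. Averaged over $A$, their joint law is within $Tm^2/s$ of $\mathrm{Prob}^m$ in total variation.* ⋆

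**Proof.** Generate the points by choosing independent uniform indices in each coordinate. With probability at least $1-Tm^2/s$, no index is repeated within a coordinate. Conditionally on this event, the points have law $\mathrm{Prob}^m$. ⋆

We will also use the following consequence. Suppose a linear inequality between expectations of fixed bounded functions of finitely many draws holds for all finitely supported product probabilities. Then it holds for all product probabilities: apply it to $Q_A$, average over $A$, and let $s\to\infty$.

### A.2 Binary decisions and polyhedral constraints

In this subsection all information sets belong to a family that is closed under taking subsets and has at most $g$ members, each of size at most $r$. Let $1/\eta$ and $W\ge3g/\eta$ be positive integers, and set

$$\Lambda_i=W^{4i2^i},\qquad Z=W^{6r2^r}.$$

Let $Q$ be any finitely supported product probability. *References* are independent draws from $Q$.

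Write $\delta[I]\omega$ for the point that agrees with $\delta$ on $I$ and with $\omega$ elsewhere. If a decision rule $\pi_l$ has information set $I_l$ and $\omega$ is fixed, then $\delta\mapsto\pi_l(\delta[I]\omega)$ has information set $I\cap I_l$. By *adding a copy* of decision $l$ at $(I,\omega)$ we mean introducing a new, free decision with information set $I\cap I_l$. Note that

$$|I_l|\le|I|,\quad I_l\ne I\quad\Longrightarrow\quad|I\cap I_l|<|I|. \tag{5}$$

**Lemma 3 (binary decisions)** *Consider at most $W^{2^{r+1}}$ binary decisions (bits). Suppose that, for $0\le i<r$, at most $W^{2^{i+2}}$ of them observe $r-i$ or more sources. Let $h(b,\delta)\in[0,1]$ be a loss. From at most $\Lambda_r$ references one can build a family of policies, indexed by $\{0,1\}^Z$, such that:*

*(a) for every policy $\pi$, the least $Q$-mean loss in the family exceeds that of $\pi$ by at most $r\eta$ in expectation;*

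*(b) the loss at $\delta$ of a member is determined by its index and by the functions $h(\cdot,\delta')$ at no more than $\Lambda_r$ points $\delta'$. These points depend only on $\delta$ and the references.* ⋆

**Proof.** We perform rounds $i=0,\dots,r-1$. Before round $i$, every bit observes at most $r-i$ sources. Moreover, each original bit has at most $\Lambda_i$ descendants, counting itself and its iterated copies. So at most $\Lambda_iW^{2^{i+2}}$ bits observe exactly $r-i$ sources.

Put $q_i=\Lambda_iW^{2^{i+2}+2}$. For each $I$ of size $r-i$, let $b_I$ be the bits with information set $I$, and draw fresh references $\omega^1,\dots,\omega^{q_i}$. At each $(I,\omega^a)$, add a copy of every bit outside $b_I$ that was present at the start of the round.

Now remove $b_I$ from the decisions and *decode* it as the first assignment that minimizes the average current loss at the points $\delta[I]\omega^a$, with the other bits set to their copies. This rule uses only information contained in $\delta_I$. Substituting the decoded values defines the loss for the next round.

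By (5), every remaining bit observes fewer than $r-i$ sources. The bound on descendants persists because

$$1+gq_i\le\Lambda_iW^{2^{i+3}}=\Lambda_{i+1}/\Lambda_i .$$

After the last round there are at most $\Lambda_rW^{2^{r+1}}\le Z$ bits, all static. Their values index the family. The number of references and the number of points consulted in (b) are both at most $\prod_i(1+gq_i)\le\Lambda_r$.

For (a), take a policy at the start of a round and process the sets $I$ in turn. Set the copies at $(I,\omega^a)$ to the values of the current policy at $\delta[I]\omega^a$. Then replace the rule for $b_I$ by the decoded rule, leaving the other rules unchanged.

Since $Q$ is a product, for each fixed $\delta_I$ this is empirical minimization of the conditional mean loss from $q_i$ independent draws. By Lemma 1(b), the expected loss increases by at most $1/W$. A round therefore adds at most $g/W\le\eta$, and the resulting policy is the decoding of a policy for the next round. ⋆

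**Lemma 4 (polyhedral constraints)** *Consider $n\le W$ real decisions. Suppose that the constraint at each $\delta$ consists of $F$ linear inequalities, with $\log_2(F+1)\le W$. There is a procedure, not depending on $Q$ and using at most $2Z^2$ draws from $Q$, whose output satisfies*

$$\mathbb E\,V_Q(\hat\pi)\le V_Q(\pi)+(2r+1)\eta\qquad\text{for every policy }\pi .$$

*Here $V_Q$ denotes violation probability under $Q$.* ⋆

**Proof.** *Step 1: making the real decisions static.* We pass through problems with both real decisions and bits. In each, the constraint consists of $F$ linear inequalities in the real decisions, with coefficients depending on $\delta$ and on the bits.

Let $d_0=W$ and $d_{i+1}=Wd_i^2$, so that $Wd_i=W^{2^{i+1}}$. Before round $i=0,\dots,r-1$ there are at most $d_i$ real decisions, each observing at most $r-i$ sources, and at most $Wd_i$ bits.

Put $q=d_i/\eta$. For each $I$ of size $r-i$, let $u_I\in\mathbb R^{n_I}$ collect the real decisions with information set $I$. Draw fresh references $\omega^1,\dots,\omega^q$. At each $(I,\omega^a)$, add a copy of every real decision outside $u_I$ that was present at the start of the round. Also add a bit string with information set $I$ that encodes a list of at most $n_I$ triples

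$$(\text{reference index }a,\ \text{row index},\ \text{values of the old bits}).$$

Invalid strings encode the empty list.

A triple names one inequality at the point $\delta[I]\omega^a$. In it, replace the real decisions outside $u_I$ by their copies at $(I,\omega^a)$, and turn the inequality into an equation. The list thus gives a system $Eu_I=e$. The matrix $E$ depends only on $\delta_I$ and the list, and $e$ is affine in the copies.

Remove $u_I$ from the decisions and decode it as $E^\dagger e$, where $E^\dagger$ is the pseudoinverse. The empty list gives $u_I=0$. This decoding respects the information sets. After substitution, the constraint is again a system of $F$ linear inequalities.

By (5), the remaining real decisions observe fewer than $r-i$ sources. Their number is at most $d_i+gqd_i\le d_{i+1}$. Since $qF+1\le(F+1)^q$, one entry of a list, possibly blank, takes at most $Wd_i+qW$ bits. The number of bits is therefore at most

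$$Wd_i+d_i(Wd_i+qW)\le Wd_{i+1}.$$

*Step 2: the error of a round.* Take a policy at the start of the round and process the sets $I$ in turn. Fix $\delta_I$.

If the current policy satisfies the constraint at $\delta[I]\omega^a$, let $P_a$ be the polyhedron of values of $u_I$ that satisfy it when all other decisions keep their current values there. Otherwise let $P_a=\mathbb R^{n_I}$. Every $P_a$ contains the current value of $u_I$. Replace that value by the minimum-norm point of $\bigcap_aP_a$.

By the optimality conditions and Carathéodory's theorem for cones, this point is a nonpositive combination of at most $n_I$ active rows. It equals $E^\dagger e$ for those rows, so a suitable list and suitable copies decode to it. It also remains the minimum-norm point if any of the other rows are deleted.

Define $P_0$ in the same way from the test point $\delta$. Given $\delta_I$ and the earlier references, $P_0,\dots,P_q$ are independent and identically distributed. A new violation at $\delta$ implies that deleting $P_0$ changes the minimum-norm point of $\bigcap_{a=0}^qP_a$. At most $n_I$ of the $q+1$ polyhedra have this property. By symmetry, as in [1], a new violation has probability at most $n_I/(q+1)$.

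Summing over $I$, the round adds at most $d_i/q=\eta$ to the expected violation probability.

*Step 3: making the bits static.* After $r$ rounds the real decisions form a static vector $\theta$ of dimension at most $d_r$. Bits observing $r-i$ or more sources were created in rounds $0,\dots,i$. There are at most $Wd_{i+1}=W^{2^{i+2}}$ of them.

For each $\theta$, apply Lemma 3 to the violation indicator, using the same fresh references for all $\theta$. Composing the decodings gives policies for the original problem, indexed by $(\theta,b)$ with $b\in\{0,1\}^Z$. The $\theta$ produced in Step 2 is independent of the new references. Hence the least violation probability in this family has expectation at most $V_Q(\pi)+2r\eta$. So far we have used at most $d_r+\Lambda_r\le Z$ references.

*Step 4: choosing a member.* By Lemma 3(b), for fixed $b$ and $\delta$, violation is determined by the truth values of at most

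$$\Lambda_r\,2^{Wd_r}F\le2^{3\Lambda_r}$$

linear inequalities in $\theta$. By Lemma 1(c) and $d_r\Lambda_r\le Z$, the number of violation patterns of the family on $m$ points is at most

$$2^Z\big(m2^{3\Lambda_r}+1\big)^{d_r}\le(m+1)^{5Z}.$$

Return a member with the fewest violations on $m=Z^2$ fresh draws. By Lemma 1(b), its expected excess is at most $\sqrt{48\ln(Z^2+1)/Z}$. This is at most $1/W\le\eta$, because $Z\ge W^{12}$ and $W\ge3$. ⋆

### A.3 From convex sets to polytopes

Return to the problem of Section 2.2. For an integer $1/\eta\ge22$, set

$$g=n2^r,\quad W=(g/\eta)^3,\quad Z=W^{6r2^r},\quad s=Z^5,\quad K=Z^{12r},\quad M=1+K(s-1). \tag{6}$$

The sets $I_j$ have at most $g$ subsets in all, and $T\le g$.

**Proposition 1** *Let $\varphi$ be the probability that $\mathrm{RCP}_M$ is infeasible. There is a design procedure using at most $Z^{30r}$ scenarios whose output satisfies*

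$$\mathbb E\,V(\hat\pi)\le2\varphi+(2r+3)\eta .$$ ⋆

**Proof.** *Step 1: the procedure.* If the constraints on a finite grid are feasible, call the feasible table of least Euclidean norm the *canonical solution*. A *block* is a list of $s-1$ independent scenarios.

For $\delta\in\Delta$ and blocks $B_1,\dots,B_K$, let

$$X(\delta;B_1,\dots,B_K)\in\mathcal X(\delta)$$

be the value at $\delta$ of the canonical solution on the grid of $(\delta,B_1,\dots,B_K)$. It is undefined if that grid is infeasible, and an undefined value belongs to no set. Note that $X$ is symmetric in the blocks.

Draw $K$ independent $K$-tuples of blocks, $\mathbf B^1,\dots,\mathbf B^K$, once and for all. For every $\delta$, let

$$\mathcal P(\delta)=\mathrm{conv}\{X(\delta;\mathbf B^k):1\le k\le K\},$$

omitting undefined values. By convexity, $\mathcal P(\delta)\subseteq\mathcal X(\delta)$.

This polytope is described by $F=K^n+2n$ inequalities, including those for its affine hull. Using $r^2\le2g$, we have

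$$\log_2(F+1)\le n\log_2(4K)\le73\,r^2g\log_2W\le438\,g^3/\eta\le W. \tag{7}$$

Apply Lemma 4 to the constraints $\mathcal P(\delta)$, with fresh scenarios, and return its output. The total number of scenarios is at most $K^2s+2Z^2\le Z^{30r}$.

By the consequence of Lemma 2, it suffices to analyze this procedure for finitely supported $\mathrm{Prob}$. We first show that the polyhedral problem is nearly feasible on a fresh grid of side $s$.

*Step 2: a comparison policy.* Let $A$ be a fresh list of $s$ scenarios. Draw further blocks $B_2,\dots,B_K$. Restrict the canonical solution on the grid of $(A,B_2,\dots,B_K)$ to the grid of $A$. Given $A$, this is a random vector of dimension at most $D=ns^r$.

Call $A$ *good* if this vector is defined with conditional probability at least $1/2$. The larger grid is generated by $M$ scenarios, so by Markov's inequality $A$ is good with probability at least $1-2\varphi$.

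For good $A$, let $z_A$ be a centerpoint of the law of the vector, given $A$ and given that it is defined. Otherwise let $z_A=0$. We choose $z_A$ as a function of the grid of $A$. It is a policy on that grid.

Draw $\delta$ from $Q_A$ by choosing one index in each coordinate, and form a block $B_1$ from the unused entries. Then $\delta$ and $B_1$ are independent, with laws $\mathrm{Prob}$ and $\mathrm{Prob}^{s-1}$, and together they generate the grid of $A$.

Write $X=X(\delta;B_1,\dots,B_K)$ and $\alpha=1/(2D+2)$. Evaluation at $\delta$ is a coordinate projection. So, for good $A$, every closed halfspace $H\subseteq\mathbb R^n$ containing $z_A(\delta)$ satisfies

$$\Pr\{X\in H\mid\delta,B_1\}\ge\alpha. \tag{8}$$

*Step 3: one block has little effect on halfspace probabilities.* Fix $\delta$, and put

$$\mu(H)=\Pr\{X\in H\mid\delta\},\qquad \nu=\sqrt{8\ln\big(2(K+1)^{n+1}\big)/K}.$$

Call a block $B$ *exceptional* if some closed halfspace $H$ satisfies

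$$\Pr\{X\in H\mid\delta,B_1=B\}\ge\mu(H)+\alpha/2 .$$

Choose such a halfspace $H(B)$ for each exceptional block, and let $H(B)=\emptyset$ for the others. Let $B'$ be a further independent block. With all probabilities conditional on $\delta$, symmetry of $X$ gives

$$\begin{aligned}
\frac\alpha2\Pr\{B_1\text{ exceptional}\}
&\le\Pr\{X\in H(B_1)\}-\Pr\{X\in H(B')\}\\
&=\mathbb E\Big[\frac1K\sum_{i=1}^K\mathbf 1\{X\in H(B_i)\}-\Pr\nolimits_{B'}\{X\in H(B')\}\Big]\\
&\le\mathbb E\sup_{x\in\mathbb R^n}\Big|\frac1K\sum_{i=1}^K\mathbf 1\{x\in H(B_i)\}-\Pr\nolimits_{B'}\{x\in H(B')\}\Big|\ \le\ \nu .
\end{aligned}$$

The last step is Lemma 1(b,c), since each condition $x\in H(B_i)$ is a linear inequality in $x$. Thus $B_1$ is exceptional with probability at most $2\nu/\alpha$.

*Step 4: the comparison policy lies in the polytopes.* Suppose that $A$ is good and $B_1$ is not exceptional. By (8), every closed halfspace containing $z_A(\delta)$ has $\mu(H)\ge\alpha/2$.

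If $z_A(\delta)\notin\mathcal P(\delta)$, one such halfspace contains none of the points $X(\delta;\mathbf B^k)$. These points are $K$ independent draws of $X$ given $\delta$, and they are independent of $B_1$. By Lemma 1(b,c) and Markov's inequality, this event has probability at most $2\nu/\alpha$.

Write $V^{\mathcal P}$ for violation of the polyhedral constraints. We have shown that

$$\mathbb E\,V^{\mathcal P}_{Q_A}(z_A)\le2\varphi+8(D+1)\nu\le2\varphi+\eta . \tag{9}$$

For the last inequality, note that $D+1\le WZ^{5r}$ and that $n+2$, $1/\eta$ and $\ln(K+1)$ are at most $W$. Hence $(8(D+1)\nu/\eta)^2\le512W^6Z^{-2r}\le1$.

*Step 5: return to the true probability.* Fix the polytopes and $A$. Run the procedure of Lemma 4 on draws from $Q_A$, and test its output on one more draw from $Q_A$. The test violates the polyhedral constraint with probability at most $V^{\mathcal P}_{Q_A}(z_A)+(2r+1)\eta$.

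Now average over $A$. By Lemma 2, replacing all these draws by draws from $\mathrm{Prob}$ changes this probability by at most $T(2Z^2+1)^2/s\le\eta$. Finally, average over the polytopes and use (9) and $\mathcal P(\delta)\subseteq\mathcal X(\delta)$. ⋆

The parameters in (6) can be chosen consistently because $K$ is polynomial in $s$, while Lemma 4 depends on $K$ only through its logarithm.

### A.4 Proof of Theorem 1

Let $1/\eta=\max\{22,\lceil(2r+8)/\epsilon\rceil\}$ and $R=\lceil\eta^{-1}\ln(3/\beta)\rceil$. Then $(1-\eta)^R\le\beta/3$.

*Choice of a cost level.* Solve $R$ independent copies of $\mathrm{RCP}_M$, and let $J$ be their largest value. Their grids lie in that of $\mathrm{RCP}_N$, so $J\le J_N$. If $J=+\infty$, alternative 1 holds and we stop.

Let $J^\circ$ be the smallest $x\le+\infty$ with $\Pr\{J_M>x\}\le\eta$. Then $\Pr\{J_M<J^\circ\}\le1-\eta$. So $J\ge J^\circ$ except with probability at most $\beta/3$. In that case the constraints

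$$\mathcal X_J(\delta)=\mathcal X(\delta)\cap\{u_1\le J\}$$

have $\varphi\le\eta$. In the rest of this proof, violation refers to these smaller sets.

*Repetition.* Run the procedure of Proposition 1 independently $R$ times. If $0\le V\le1$ and $\mathbb EV\le v$, Markov's inequality gives $\Pr\{V\le v+\eta\}\ge\eta$. Hence, except with probability at most $\beta/3$, some run has violation probability at most $(2r+6)\eta$.

*Validation.* Test the $R$ policies on $\lceil\eta^{-2}\ln(6R/\beta)\rceil$ fresh scenarios, and return the one with the fewest violations. By Hoeffding's inequality, all frequencies are within $\eta$ of the probabilities, except with probability at most $\beta/3$.

Outside the three exceptional events, the returned policy has violation probability at most $(2r+8)\eta\le\epsilon<1$. It therefore lies in $\mathcal X_J(\delta)$ for some $\delta$, so its cost is at most $J$.

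The number of scenarios used is at most $R(M+Z^{30r})+\lceil\eta^{-2}\ln(6R/\beta)\rceil$. Since

$$\ln Z^{30r}=540\,r^22^r\ln(n2^r/\eta)=O\big(r^32^r\ln(2n/\epsilon)\big),$$

this is covered by (2) for a suitable $C$. ⋆

## B Proof of Theorem 2

We first learn which constraints to give up, and then apply Proposition 1 to the rest. Let $1/\eta=\max\{22,\lceil(5T+13)/\tau\rceil\}$. Define $M$ by (6) and $R$ as in Appendix A.4.

For the analysis only, fix an $\epsilon$-level policy $\pi^*$, and let $E^*=\{\delta:\pi^*(\delta)\in\mathcal X(\delta)\}$.

*Step 1: candidate cost levels.* Draw $R$ lists of $M$ scenarios. For each list and each subset of its grid, solve the scenario problem with only that subset of constraints, keeping the box $U$. The finite optimal values form a set $\mathcal J$ of at most $R\,2^{M^T}$ levels.

Let $J^*\in\mathcal J$ be the largest of the $R$ values obtained by keeping the constraints in $E^*$. Then $J^*\le\pi_1^*$. The quantile argument of Appendix A.4 shows that, except with probability at most $\beta/3$,

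$$\Pr\{\text{the constraints }\mathcal X_{J^*}(\delta),\ \delta\in E^*,\text{ are infeasible on the grid of }M\text{ fresh scenarios}\}\le\eta. \tag{10}$$

*Step 2: learning a discarding rule.* Fix $J\in\mathcal J$ and put $c=TM^2/\eta$. Attach to each source $t$ an independent uniform *colour* $\kappa_t\in\{1,\dots,c\}$, observed together with $\delta_t$.

A *discarding rule* is a function $e(\delta,\kappa)\in\{0,1\}$. It defines a coloured convex problem, with constraint $\mathcal X_J(\delta)$ where $e=1$ and constraint $U$ where $e=0$. Let $x(e)=\Pr\{e=0\}$. Let $\psi(e)$ be the probability that this problem is infeasible on the grid of $M$ coloured scenarios, given that the colours within each source are distinct. The unconditional probability is at most $\psi(e)+TM^2/c=\psi(e)+\eta$.

Choosing $e$ is itself a design problem with binary decisions. It has $Tc$ independent sources $\delta_{t,a}$, $1\le a\le c$, with $\delta_{t,a}$ distributed as $\delta_t$. For each $\kappa\in\{1,\dots,c\}^T$ it has one bit, which observes $(\delta_{1,\kappa_1},\dots,\delta_{T,\kappa_T})$. Its policies are exactly the discarding rules.

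Define the loss of this problem as $(h_1+2h_2)/3$. Here $h_1$ is the fraction of bits equal to zero. To define $h_2$, choose an $M$-element set of colours for each source. This selects a coloured grid, whose constraints are specified by the bits. Then $h_2$ is the fraction of such choices for which the grid is infeasible. The mean loss of $e$ is $(x(e)+2\psi(e))/3$.

Apply Lemma 3 with order $T$ and parameters

$$g'=(c+1)^T,\qquad W'=3g'/\eta,\qquad Z'=(W')^{6T2^T}.$$

Then minimize the empirical loss over the resulting family on $(Z')^2$ fresh draws. Each draw costs $c$ scenarios. By Lemmas 3(a) and 1(b), the selected rule $\hat e$ has expected excess loss at most $(T+1)\eta$ over any fixed rule. Lemma 2 extends this from finitely supported probabilities to $\mathrm{Prob}$.

Take $J=J^*$, assume (10), and compare with the rule $\mathbf 1\{\delta\in E^*\}$. A feasible table on an uncoloured grid gives one on the coloured grid. So this rule has $x\le\epsilon$ and $\psi\le\eta$, and

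$$\mathbb E[x(\hat e)+2\psi(\hat e)]\le\epsilon+(3T+5)\eta .$$

*Step 3: learning a policy.* Apply Proposition 1, with fresh scenarios, to the coloured problem defined by $\hat e$. Then draw one colour vector and freeze it. The result is a policy with the original information sets.

It can violate $\mathcal X_J$ only where $\hat e=0$ or where the coloured constraint is violated. At level $J^*$, under (10), its expected violation probability is therefore at most

$$\epsilon+(3T+5)\eta+2\eta+(2r+3)\eta\le\epsilon+(5T+10)\eta .$$

*Step 4: repetition and validation.* Perform Steps 2 and 3 independently $R$ times. Within each repetition, use the same scenarios for all $J\in\mathcal J$.

Put $v=\epsilon+(5T+11)\eta<1$. Except with probability at most $\beta/3$, some repetition at level $J^*$ violates $\mathcal X_{J^*}$ with probability at most $v$. Its cost is then at most $J^*$.

Estimate the violation probabilities of all the policies, for the original constraints, on $\lceil\eta^{-2}\ln(6R^22^{M^T}/\beta)\rceil$ fresh scenarios. All estimates are accurate to $\eta$, except with probability at most $\beta/3$. Among the policies with estimate at most $v+\eta$, return one of least cost. If there is none, return any policy.

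With probability at least $1-\beta$, the returned policy has violation probability at most $v+2\eta\le\epsilon+\tau$ and cost at most $\pi_1^*$. The procedure does not depend on $\pi^*$. Letting $\pi_1^*$ decrease to $J_{\mathrm{CCP}(\epsilon)}$ and using continuity of probability gives the stated guarantee.

The number of scenarios is at most $R(M+2c(Z')^2+Z^{30r})$ plus the validation sample. Since $r\le T$, both $\ln Z'$ and $\ln M^T$ are $O(T^54^T\ln(2n/\tau))$. This gives (3). ⋆

## C Proof of Theorem 3

The construction iterates the polynomial identity behind the Aaronson–Wigderson protocol for inner products [18]. We omit the dummy cost decision, which accounts for one unit of $n$. The zero-violation policies below are uniformly bounded, and $U$ is chosen to contain their values. The impossibility arguments apply even to unbounded policies.

*The base problem.* Let $D=2k^{2^r}$, and draw an unknown $p$ uniformly from $[-1,1]^D$. There is one source $(w,y)$, with $w$ uniform on $[-1,1]^D$ and $y=w^\top p$. There are $D$ static decisions $u$, and the constraint is $w^\top u=y$. The policy $u=p$ has zero violation probability.

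Given fewer than $D$ scenarios, the conditional law of $p$ is almost surely nonatomic. So the output $\hat u$ of any procedure differs from $p$ almost surely, and then $V(\hat u)=1$. The success probability, averaged over $p$, is zero.

*A square-root step.* Suppose a problem has the single constraint

$$\sum_{i,j}c_{ij}(\delta)u_{ij}=y(\delta). \tag{11}$$

Suppose also that its decisions form groups of size $2q^2$, one group per source, and that each group observes all sources except its own. Each group is arranged in $2q$ rows $i$, with columns $j=0,\dots,q-1$.

Add a source $z$, uniform on $[0,1]$. Replace each row $i$ by one decision $v_i$, which also observes $z$. Add a new group that observes all the old sources but not $z$. It consists of decisions $\xi_l$, for $0\le l\le2q-2$ with $l\ne q-1$, and two idle decisions. The new constraint is

$$\sum_i\Big(\sum_jc_{ij}(\delta)z^{q-1-j}\Big)v_i-\sum_{l\ne q-1}z^l\xi_l=y(\delta)\,z^{q-1}. \tag{12}$$

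The new problem has the same form, with groups of size $2q$.

Given a solution of (11), set $v_i=\sum_ju_{ij}z^j$. The first sum in (12) is then a polynomial in $z$ whose coefficient of $z^{q-1}$ is $y(\delta)$. Taking the $\xi_l$ to be its other coefficients solves (12).

Conversely, take a policy that satisfies (12) with probability $\sigma$. Draw independent uniform nodes $z_1,\dots,z_{2q-1}$. They are distinct almost surely, so there are weights $\lambda_a$ with

$$\sum_a\lambda_az_a^l=\mathbf 1\{l=q-1\},\qquad0\le l\le2q-2 .$$

Define

$$u_{ij}(\delta)=\sum_a\lambda_az_a^{q-1-j}\,v_i(\delta,z_a).$$

This respects the old information sets. Suppose (12) holds at $(\delta,z_a)$ for every $a$. Since $\xi_l$ does not observe $z$, summing these equations with weights $\lambda_a$ gives (11) at $\delta$. By Jensen's inequality, this happens with probability at least $\sigma^{2q-1}$.

Samples of $z$ can be simulated. Hence a procedure with positive average success probability for (12) yields one for (11) with the same number of scenarios.

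*Part 1.* Apply this step $r$ times to the base problem. The result has order $r$ and $r+1$ groups of size $2k$. For every $p$ it has a zero-violation policy. Every procedure using fewer than $D$ scenarios has average success probability zero. So for some $p$ its output has $V=1$ almost surely.

*Part 2.* Write the constraint of part 1 as $\sum_{j=1}^hc_ju_j=y$, with $h=2k(r+1)$. Let $t(j)$ be the group of $u_j$. Add two independent sources $i$ and $i'$, uniform on $\{1,\dots,h\}$.

Replace each group $t$ by one decision $v_t$, which also observes $i$. Add a decision $\zeta$ observing the old sources and $i$, and a decision $\zeta'$ observing the old sources and $i'$. Impose

$$\zeta=\zeta'\ \text{ if }i=i',\qquad\zeta=c_1v_{t(1)}\ \text{ if }i=1,$$

$$\zeta=\zeta'+c_iv_{t(i)}\ \text{ if }i=i'+1,\qquad\zeta=y\ \text{ if }i=h.$$

This problem has order $r+2$ and $r+3$ decisions. The partial sums of an old solution give a zero-violation policy.

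Conversely, a new policy defines an old one by $u_j(\delta)=v_{t(j)}(\delta,j)$. If the new constraints hold at $\delta$ for all $h^2$ pairs $(i,i')$, the old equation holds at $\delta$. So the new violation probability is at least $h^{-2}$ times the old one, and part 1 completes the proof. ⋆
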